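# A SHARP DIMENSION-FREE ERROR BOUND FOR THE CHEN–QIN TEST, AND THE LEAST PSEUDO-INDEPENDENCE IT NEEDS

Claude

*Autonomous unpublished manuscript*

The Chen–Qin two-sample statistic is asymptotically normal, with no relation between the dimension $p$ and the sample size $n$, under a trace condition and a factor model whose mixed moments factorize up to order eight. We study how far this result can be improved. Suppose that the sample sizes are comparable, the factors have bounded fourth moments that factorize up to order four, and the covariance of the mean difference has stable rank at least 256. We show that the null distribution is then within $C/n$ of a weighted chi-square law, with $C$ free of the dimension. The same accuracy holds for the size of the studentized test at a fixed level, subject to a bound on the common mean if the original variance estimator is used. Reed–Muller codes give seven-wise independent data, in arbitrarily large dimension, for which no smooth approximation improves on $1/n$. If moments factorize only up to order three, no valid test has power above its level against normal shifts.

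*AMS subject classifications.* Primary 62H15, 60F05; secondary 62E17, 94B05.

*Key words and phrases.* Berry–Esseen bound, degenerate $U$-statistic, large $p$ small $n$, pseudo-independence, Reed–Muller code.

## 1. Introduction

A gene-set may contain thousands of genes measured on a few dozen subjects. A test for such data needs a calibration whose accuracy does not deteriorate with the dimension. Consider independent random samples $X_{i1},\dots,X_{in_i}\in R^p$, $i=1,2$, with means $\mu_i$ and covariances $\Sigma_i$. Put $n=n_1+n_2$. The hypotheses are

$$H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2. \tag{1.1}$$

Building on Bai and Saranadasa (1996), Chen and Qin (2010) proved that an unbiased estimator $T_n$ of $\|\mu_1-\mu_2\|^2$ is asymptotically normal when $p$ and $n$ diverge at arbitrary relative rates. They assume a trace condition and a linear model whose factors are pseudo-independent up to order eight. Their theorem gives no rate, and it does not say how much pseudo-independence is indispensable.

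Earlier error bounds for statistics of this kind fall into two groups. For a fixed kernel, Bentkus and Götze (1997, 1999) obtained the optimal rate $1/n$ for quadratic forms and degenerate $U$-statistics; see also Götze and Zaitsev (2014). Their constants diverge when the leading normalized eigenvalues tend to zero, which is exactly what the Chen–Qin trace condition requires.

The bounds that remain useful in high dimensions are slower. Quantitative versions of de Jong's central limit theorem [Döbler and Peccati (2017), Döbler (2024)] contain an influence term of order at least $n^{-1/2}$. Huang et al. (2023) obtain $n^{-1/14}$ for general kernels with no condition on the spectrum. Wang and Xu (2022) show that a weighted chi-square approximation to $T_n$ is consistent for arbitrary covariances. Fang and Koike (2024) and Zhilova (2026) treat balls and ellipsoids, and hence squared norms that retain the diagonal terms omitted from $T_n$.

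We prove the rate $1/n$ with a constant free of the dimension, for comparable sample sizes and stable rank at least 256. The only distributional assumption is bounded kurtosis of one-dimensional projections, which follows from pseudo-independence of order four. To our knowledge, no earlier bound of order $1/n$ applies in the Chen–Qin regime.

We then construct examples that limit further improvement. For orders four to seven, the error can remain of order $1/n$ however large $p$ is. At every finite order, the requirement $n\to\infty$ is necessary, although it is not for independent signs. At order three, testing (1.1) is impossible. One question remains open: at order eight or more, our lower bound decreases with $p$, and we do not know whether the worst-case error does.

Section 2 defines the statistics, and Section 3 states the bounds and the examples. Section 4 gives the consequences for the size of gene-set tests. The proofs are in Section 5.

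## 2. Test statistic

Assume $n_1,n_2\ge4$. The Chen–Qin statistic is

$$T_n=\frac{\sum_{j\ne l}X_{1j}'X_{1l}}{n_1(n_1-1)}+\frac{\sum_{j\ne l}X_{2j}'X_{2l}}{n_2(n_2-1)}-\frac{2\sum_{j,l}X_{1j}'X_{2l}}{n_1n_2}.$$

In terms of the sample means $\bar X_i$ and the unbiased sample covariances $S_i$,

$$T_n=\|\bar X_1-\bar X_2\|^2-\operatorname{tr}(S_1)/n_1-\operatorname{tr}(S_2)/n_2. \tag{2.1}$$

Let $\Omega=\Sigma_1/n_1+\Sigma_2/n_2\ne0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Put $\sigma^2=2\operatorname{tr}(\Omega^2)$ and $W=T_n/\sigma$. Under $H_0$,

$$\operatorname{Var}(T_n)=\sigma^2+\sum_{i=1}^2\frac{2\operatorname{tr}(\Sigma_i^2)}{n_i^2(n_i-1)}\le\sigma^2\Big\{1+\frac1{\min(n_1,n_2)-1}\Big\}. \tag{2.2}$$

Our reference law is the distribution function $G$ of

$$\xi=\sigma^{-1}\sum_{\nu=1}^p\lambda_\nu(\chi^2_{1,\nu}-1),$$

where the $\chi^2_{1,\nu}$ are independent chi-square variables with one degree of freedom. Three summaries of the spectrum will appear:

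$$\rho=\frac{\operatorname{tr}(\Omega^2)}{\lambda_1^2},\qquad \kappa=\frac{\operatorname{tr}(\Omega^3)}{\operatorname{tr}^{3/2}(\Omega^2)},\qquad d=\frac{\operatorname{tr}^2(\Omega^2)}{\operatorname{tr}(\Omega^4)}.$$

The first is the stable rank of $\Omega$. They satisfy $\rho^{-3/2}\le\kappa\le1$ and $\kappa^2\le1/d\le\kappa^{4/3}$. For comparable sample sizes, the trace condition of Chen and Qin gives $d\to\infty$, and hence $\kappa\to0$ and $\rho\to\infty$.

The test rejects for large values of $Q_n=T_n/\hat\sigma$, where

$$\hat\sigma^2=\frac{2\hat A_{11}}{n_1(n_1-1)}+\frac{2\hat A_{22}}{n_2(n_2-1)}+\frac{4\hat A_{12}}{n_1n_2}$$

and $\hat A_{ii'}$ estimates $\operatorname{tr}(\Sigma_i\Sigma_{i'})$. We set $Q_n=0$ if $\hat\sigma^2\le0$. We consider two choices of estimator.

The *original estimator* is that of Chen and Qin (2010). After its leave-out means are expanded, $\hat A_{ii}$ is the average of

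$$\langle X_{ia},X_{ib}-X_{ic}\rangle\langle X_{ib},X_{ia}-X_{ie}\rangle\quad\text{over } a\ne b,\ \ c,e\notin\{a,b\}, \tag{2.3}$$

and $\hat A_{12}$ is the average of $\langle X_{1a},X_{2b}-X_{2c}\rangle\langle X_{2b},X_{1a}-X_{1e}\rangle$ over $a\ne e$ and $b\ne c$.

The *shift-invariant estimator*, as in Li and Chen (2012), takes $\hat A_{ii'}$ to be the average of $\frac14\langle X_{ia}-X_{ib},X_{i'c}-X_{i'e}\rangle^2$ over quadruples of distinct observations.

## 3. Main results

The factor model is

$$X_{ij}=\Gamma_iZ_{ij}+\mu_i. \tag{3.1}$$

Here $\Gamma_i$ is $p\times m$ with $m\ge p$ arbitrary, and $\Gamma_i\Gamma_i'=\Sigma_i$. Within each sample the $Z_{ij}$ are i.i.d. copies of a vector $(z_1,\dots,z_m)'$ with mean zero, identity covariance and $Ez_l^4=3+\Delta$. We call the factors *pseudo-independent of order $k$* if, for distinct $l_1,\dots,l_q$,

$$E(z_{l_1}^{\alpha_1}\cdots z_{l_q}^{\alpha_q})=E(z_{l_1}^{\alpha_1})\cdots E(z_{l_q}^{\alpha_q})\quad\text{whenever }\alpha_1+\dots+\alpha_q\le k. \tag{3.2}$$

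Chen and Qin assume $k=8$.

Our upper bounds require only that, for some $K\ge3$,

$$\min(n_1,n_2)\ge n/K, \tag{3.3}$$

$$E\{u'(X_{i1}-\mu_i)\}^4\le K(u'\Sigma_iu)^2\quad\text{for all }u\in R^p,\ i=1,2. \tag{3.4}$$

Order four gives $E(a'Z)^4=3\|a\|^4+\Delta\sum_l a_l^4$, so it implies (3.4) for $K\ge3+\max(\Delta,0)$. That fourth-order conditions suffice for a limit theorem is already known; see Bai and Saranadasa (1996) and Wang and Xu (2022). The new content of the next two theorems is the rate.

**THEOREM 1.** *Assume $H_0$, (3.3), (3.4) and $\rho\ge256$. Then*

$$\sup_x|P(W\le x)-G(x)|\le C/n,$$

*where $C$ depends only on $K$.*

The data need not have a density, and they may be skewed. We have not optimized the number 256. Some condition on the rank is needed, since for $p=1$ and binary data $W$ has atoms of order $n^{-1/2}$. Taking the second sample to be identically zero gives the same bound for the paired-sample statistic of Chen and Qin.

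**THEOREM 2.** *Assume the conditions of Theorem 1. If the original variance estimator is used, assume also that the common mean $\mu$ satisfies*

$$\mu'\Sigma_i\mu\le K\operatorname{tr}\{(\Sigma_1+\Sigma_2)^2\},\qquad i=1,2. \tag{3.5}$$

*Then, for either estimator and all $x$,*

$$|P(Q_n\le x)-G(x)|\le C(1+x^2)/n,$$

*where $C$ depends only on $K$.*

Condition (3.5) enters because the average of (2.3) has bias $\mu'\Sigma_i\mu/(n_i-2)$.

For the normal approximation, let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**COROLLARY 1.** *Under $H_0$, (3.3) and (3.4), with no condition on $\rho$,*

$$\sup_x\big|P\{T_n/\sqrt{\operatorname{Var}(T_n)}\le x\}-\Phi(x)\big|\le C(\kappa+1/n),$$

*where $C$ depends only on $K$.*

One might expect the term $1/n$ to disappear in high dimensions. Suppose that the observations consist of $p$ independent fair signs. Then $T_n$ is a sum of $p$ i.i.d. variables with bounded kurtosis, and the classical Berry–Esseen theorem gives the error $O(p^{-1/2})$ uniformly in $n$.

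If the signs are only $k$-wise independent, they satisfy (3.2) with $\Delta=-2$, and the first $k$ moments of $T_n$ are unchanged. Nevertheless the conclusion fails.

**THEOREM 3.** *In each of the following examples, $\mu_1=\mu_2=0$, $m=p$, and the factors are fair signs. The constant $c>0$ is absolute.*

*(i) Let $p$ be any power of 4 and $n_1=n_2$. There is a model with $\Gamma_1=\Gamma_2=I_p$ and seven-wise independent factors such that*

$$\sup_x|P(W\le x)-F(x)|\ge c/n$$

*for every twice differentiable $F$ with $|F'|,|F''|\le L$ and all $n\ge n_0(L)$. The function $F$ may depend on $n$, $p$ and the model.*

*(ii) Let $r\ge2$ be an integer, $p\ge256$ a power of 2, and $n_1=n_2$. There is a model with $\rho=p$ and $(2^{r+1}-1)$-wise independent factors in which $W$ has an atom of mass at least $cp^{1/r-1/2}/n$. For $r=2$ and either variance estimator,*

$$\sup_{0\le x\le1}|P(Q_n\le x)-G(x)|\ge c/n.$$

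*(iii) Fix $k$, $n_1$ and $n_2$. There are models with $\Gamma_1=\Gamma_2=I_p$, $k$-wise independent factors and $p\to\infty$ along which $T_n/\sqrt{\operatorname{Var}(T_n)}$ does not converge to $N(0,1)$.*

Thus the rates in Theorems 1 and 2 are attained in arbitrarily large dimension, and part (i) rules out improvement by smooth corrections of Edgeworth type. In part (i), $G$ is a standardized $\chi_p^2$ law, whose distance from $\Phi$ is of order $p^{-1/2}$. Together with Theorem 1, this shows that the error in Corollary 1 is of exact order $p^{-1/2}+n^{-1}$ in that example, for large $n$ and $p$.

With $r=3$, part (ii) satisfies the original condition of order eight. It excludes a dimension-free bound $o(1/n)$ in that model too. It also gives an error of larger order than $p^{-1/2}$ once $p/n^3\to\infty$.

Our last result shows that order four cannot be lowered, whatever test is used.

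**THEOREM 4.** *Fix $n_1,n_2,p$. Let $\mathcal M_3$ consist of the models (3.1) with pseudo-independence of order three, $\Delta=0$, $\mu_1=\mu_2=0$, and $\Sigma_1=\Sigma_2=vI_p$ for some $v>0$. If a test has level $\alpha$ on $\mathcal M_3$, then its power against $N(\mu_1,I_p)$ and $N(\mu_2,I_p)$ is at most $\alpha$ for all $\mu_1,\mu_2$.*

The proof places the contamination argument of Bahadur and Savage (1956) inside the factor model, using the freedom to choose $m$.

Even with $m=p$ and $\Gamma_i=I_p$, order three does not give a normal limit. Section 5.4 exhibits three-wise independent signs with $P(T_n=0)\ge1-n^2/p$. The same boundary between three-wise and four-wise independence is known for the Marchenko–Pastur law of matrices built from codes [Xia and Xiong (2014)]. For failures of the ordinary central limit theorem under $k$-wise independence, see Bradley and Pruss (2009).

## 4. Gene-set testing

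In practice each gene-set is tested by comparing $Q_n$ with $z_\alpha=\Phi^{-1}(1-\alpha)$.

**COROLLARY 2.** *Under the conditions of Theorem 2,*

$$P(Q_n>z_\alpha)=\alpha+\frac{\sqrt2}{3}\kappa(z_\alpha^2-1)\phi(z_\alpha)+O\Big(\frac1n+\frac1d\Big), \tag{4.1}$$

*where the implied constant depends only on $K$ and $\alpha$.*

At the 5% level the leading terms are approximately $0.05+0.083\kappa$. The test is therefore eventually liberal when $\kappa\to0$ and $n\kappa\to\infty$. The leading excess is determined by the covariances, and skewness of the expression levels contributes no term of order $n^{-1/2}$. Summing (4.1) over null gene-sets that satisfy its conditions gives their expected number of false rejections, however they overlap.

Two cautions apply. First, the bounds are additive, so they do not justify $P$-values much smaller than $1/n$. Second, the three-wise independent example shows that the normal calibration cannot be validated from the joint distributions of at most three genes at a time.

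## 5. Technical details

### 5.1. Preliminaries

In Sections 5.1–5.3, $c$ and $C$ are positive constants depending only on $K$. We may assume that $n$ is large. We write $\mathrm i=\sqrt{-1}$ and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

Label the samples so that $\operatorname{tr}(\Sigma_1^2)/n_1^2\ge\operatorname{tr}(\Sigma_2^2)/n_2^2$, and rescale so that $\operatorname{tr}(\Sigma_1^2)=1$. Then $\operatorname{tr}(\Sigma_2^2)\le C$ and $n_1^{-2}\le\operatorname{tr}(\Omega^2)\le4n_1^{-2}$. Since $\Sigma_1/n_1\le\Omega$,

$$\lambda_{\max}(\Sigma_1^2)\le4/\rho\le1/64. \tag{5.1}$$

Let $Y_1,\dots,Y_n$ be the pooled observations minus the common mean. By (2.1), $T_n$ is unchanged by a common shift. Hence

$$W=\sum_{j<l}w_{jl}Y_j'Y_l,\qquad w_{jl}=w_{lj},\quad |w_{jl}|\le C/n.$$

All weights within the first sample equal one number $w\ge c/n$.

The lemmas below use only independence, zero means, the covariances and (3.4). They remain valid if any of the $Y_j$ are replaced by normal vectors with the same covariances.

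Because $K\ge3$, condition (3.4) is inherited by linear images and by sums of independent centered vectors. By Cauchy–Schwarz it implies $E\|Y\|^4\le K(E\|Y\|^2)^2$. Put

$$R_j=Y_j'\sum_{l\ne j}w_{jl}Y_l,\qquad W_j=W-R_j.$$

Integrating first over $Y_j$ and then over the other vectors gives

$$\|R_j\|_4\le Cn^{-1/2}. \tag{5.2}$$

The same bound holds if terms are omitted from $R_j$.

### 5.2. Characteristic functions up to frequency $n$

The first lemma uses the symmetrization of Götze (1979), and the random signs and multiplicative inequality of Bentkus and Götze (1997, 1999). The estimate that makes these tools free of the dimension is (5.3).

**LEMMA 1.** *Let $I$ index at least $n_1/10$ observations of the first sample. For arbitrary real Borel functions $f_j$, let $\varphi$ be the characteristic function of*

$$V=w\sum_{j<l,\ j,l\in I}Y_j'Y_l+\sum_{j\in I}f_j(Y_j).$$

*Then:*

*(a) $|\varphi(t)|\le C(1+|t|)^{-7}$ for $|t|\le\sqrt n$;*

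*(b) $\int_{\sqrt n}^n|\varphi(t)|\,dt/t\le C/n$;*

*(c) $P(|V-x|\le h)\le C(h+1/n)$ for all $x$ and all $h\ge0$.*

PROOF. *Step 1: random signs.* Generate $Y_j$ by choosing between two independent copies $Y_j^+$ and $Y_j^-$ with a fair sign $\varepsilon_j$. Put $U_j=(Y_j^+-Y_j^-)/2$, which has covariance $\Sigma_1/2$ and satisfies (3.4). Given the copies, $V$ equals $w\sum_{j<l}\varepsilon_j\varepsilon_lU_j'U_l$ plus an affine function of the signs. For $J\subset I$, define

$$M_J(t)=\sup_{\beta\in R^J}\Big|E_\varepsilon\exp\Big(\mathrm itw\sum_{j<l,\ j,l\in J}\varepsilon_j\varepsilon_lU_j'U_l+\mathrm i\sum_{j\in J}\beta_j\varepsilon_j\Big)\Big|.$$

We claim that, for $|J|\ge n_1/40$ and $1\le s\le n$,

$$E\sup_{s\le t\le2s}M_J(t)\le C\min(s,n/s)^{-8}. \tag{5.3}$$

*Step 2: proof of (5.3).* Since $M_J\le1$, we may assume that $\min(s,n/s)$ is large. Choose disjoint $A,B\subset J$ with $|A|=a=\lfloor|J|/(2s)\rfloor$ and $|B|\ge|J|/2$. Then $a$ is of order $n/s$. Put $\omega=\min(s,a)$ and

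$$A^*=\{j\in A:U_j'\Sigma_1U_j\le2K\}.$$

Fix the signs outside $A^*\cup B$, and apply Cauchy–Schwarz to the expectation over the signs in $B$. Expand the resulting square with an independent copy $\tilde\varepsilon$ of the signs in $A^*$. This gives

$$M_J(t)^2\le E_{\varepsilon,\tilde\varepsilon}\prod_{l\in B}|\cos(twU_l'v)|,\qquad v=\sum_{j\in A^*}(\varepsilon_j-\tilde\varepsilon_j)U_j.$$

Let $u_l=swU_l'v$. For all $t\in[s,2s]$, the $l$th factor is at most $1-\frac14u_l^21\{|u_l|\le1/2\}$.

Given $v$, the $u_l$ are independent and centered. Their variance is $\Theta=s^2w^2\|\zeta\|^2/2$, where $\zeta=\Sigma_1^{1/2}v$, and their fourth moments are at most $K\Theta^2$. If $\Theta\le1/(8K)$, then

$$E(u_l^21\{|u_l|\le1/2\}\mid v)\ge\Theta-4K\Theta^2\ge\Theta/2.$$

Since $sw$ is of order $1/a$ and $|B|$ is of order $sa$, we obtain

$$E\sup_{s\le t\le2s}M_J(t)^2\le P(\|\zeta\|>ca)+E\exp(-cs\|\zeta\|^2/a). \tag{5.4}$$

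Write $\zeta=\sum_{j\in A}\eta_j$ with $\eta_j=(\varepsilon_j-\tilde\varepsilon_j)\Sigma_1^{1/2}U_j1\{j\in A^*\}$. These vectors are independent, symmetric and bounded in norm by $C$. Thus $E\|\zeta\|\le C\sqrt a$, and the bounded differences inequality bounds the first term of (5.4) by $e^{-ca}$.

For the second term, put $\theta=\sqrt\omega/a$, so that $\theta\le\omega^{-1/2}$. For large $\omega$, that term is at most

$$E\exp(-\theta\|\zeta\|^2/2)=E_g\prod_{j\in A}E\{\cos(\sqrt\theta\,g'\eta_j)\mid g\}, \tag{5.5}$$

where $g\sim N(0,I_p)$ is independent of everything else.

Fix $g$ and let $q=g'\Sigma_1^2g$. The variable $g'\Sigma_1^{1/2}U_j$ has variance $q/2$ and fourth moment at most $Kq^2/4$. Markov's inequality gives $P(j\notin A^*)\le1/(4K)$. By Cauchy–Schwarz, truncation therefore removes at most $q/4$ of the variance. Hence

$$E(g'\eta_j)^2\ge q/2,\qquad E(g'\eta_j)^4\le2Kq^2.$$

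Each factor in (5.5) is nonnegative, because $P(\eta_j=0)\ge1/2$. When $\theta q\le1/K$, it is at most

$$1-\theta q/4+K\theta^2q^2/12\le e^{-\theta q/8}.$$

So (5.5) is at most $P(q>\sqrt\omega/K)+Ee^{-\sqrt\omega\,q/8}$.

Let $c_\nu$ be the eigenvalues of $\Sigma_1^2$. They sum to one, so $Ee^{q/4}\le\sqrt2$ by convexity, and $P(q>\sqrt\omega/K)\le\sqrt2e^{-c\sqrt\omega}$. By (5.1) and concavity of the logarithm,

$$Ee^{-\sqrt\omega\,q/8}=\prod_\nu(1+\sqrt\omega\,c_\nu/4)^{-1/2}\le(1+\sqrt\omega/256)^{-32}.$$

Thus (5.4) is at most $C\omega^{-16}$, and Jensen's inequality yields (5.3).

*Step 3: the multiplicative inequality.* Define

$$H_J=\max\Big\{1,\ \sup_{0<t\le n}M_J(t)\min(t,n/t)^7\Big\}\le n^{7/2}.$$

Summing (5.3) over dyadic $s$ gives $EH_J\le C$ when $|J|\ge n_1/40$. Let $H$ be the average of $H_J$ over all subsets $J$ of $I$. The proportion of subsets with $|J|<|I|/4$ is at most $e^{-|I|/8}$, so $EH\le C$.

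Fix the copies $Y_j^\pm$ and put $\psi(t)=|E_\varepsilon e^{\mathrm itV}|$. Then

$$\psi(t_1)\psi(t_2)=\big|E_{\varepsilon,\tilde\varepsilon}\exp\{\mathrm it_1V(\varepsilon)-\mathrm it_2V(\tilde\varepsilon)\}\big|.$$

The set $J=\{j:\varepsilon_j=\tilde\varepsilon_j\}$ is a uniform random subset of $I$. Condition on $J$ and on the signs outside it. As a function of the common signs in $J$, the phase is $(t_1-t_2)w\sum_{j<l}\varepsilon_j\varepsilon_lU_j'U_l$ plus an affine function. Therefore, for distinct $t_1,t_2\in[0,n]$ and $\gamma=|t_1-t_2|$,

$$\psi(t_1)\psi(t_2)\le H\min(\gamma,n/\gamma)^{-7}. \tag{5.6}$$

Since $|\varphi|\le E\psi$ and $\psi(0)=1$, taking $t_2=0$ proves (a).

For $0<u\le1$, let $\mathcal E_u=\{t\in[0,n]:\psi(t)\ge u\}$ and $\Lambda=(H/u^2)^{1/7}\ge1$. The set $\mathcal E_u$ contains 0. By (5.6), the distance between any two of its points is either at most $\Lambda$ or at least $n/\Lambda$.

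Cover $[0,n]$ by at most $2\Lambda$ half-open intervals of length $n/\Lambda$. Each meets $\mathcal E_u$ in a set of diameter at most $\Lambda$, so $\mathcal E_u$ has measure at most $2\Lambda^2$. If $\Lambda<\sqrt n$, every point of $\mathcal E_u\cap[\sqrt n,n]$ is at least $n/\Lambda$, by comparison with 0. Thus

$$\int_{\mathcal E_u\cap[\sqrt n,n]}\frac{dt}t\le\frac{2\Lambda^3}n.$$

If $\Lambda\ge\sqrt n$, this bound holds trivially. Integrating over $u$ gives $\int_{\sqrt n}^n\psi(t)\,dt/t\le14H^{3/7}/n$, and (b) follows on taking expectations.

Finally, (a) and (b) imply $\int_{-n}^n|\varphi|\le C$. Esseen's concentration inequality [Petrov (1975), Chapter III] bounds the probability of any interval of length $1/n$ by $Cn^{-1}\int_{-n}^n|\varphi|$. This proves (c). □

Call a complex random variable *of low degree* if it is a finite sum of integrable functions, each depending on at most eight of the $Y_j$.

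**LEMMA 2.** *Let $\tilde W$ be obtained from $W$ by multiplying at most two of the $Y_j$ by real constants and then adding a real term $\sum_jf_j(Y_j)$. If $F$ is of low degree, then*

$$|E(Fe^{\mathrm it\tilde W})|\le C(1+|t|)^{-7}E|F|\quad\text{for }|t|\le\sqrt n, \tag{5.7}$$

$$P(|\tilde W-x|\le|F|)\le C(E|F|+1/n)\quad\text{for all }x. \tag{5.8}$$

PROOF. Choose disjoint sets $I_1,\dots,I_9$ in the first sample, each of size at least $n_1/10$, that avoid the two exceptional indices. Let $E_h$ integrate out the variables indexed by $I_h$.

Each summand of $F$ misses at least one of these sets, so $\prod_{h=1}^9(\mathrm{Id}-E_h)F=0$. Hence

$$F=\sum_{h=1}^9F_h,\qquad F_h=E_h\prod_{h'<h}(\mathrm{Id}-E_{h'})F,\qquad E|F_h|\le2^8E|F|.$$

Given the variables outside $I_h$, the variable $F_h$ is constant and $\tilde W$ has the form in Lemma 1. Part (a) now gives (5.7). Since $|F|\le9\max_h|F_h|$, part (c) gives (5.8). □

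The next lemma removes the effect of skewness using only four moments. Its proof is an integration by parts in the manner of Stein's method.

**LEMMA 3.** *Fix $j$, and let $y=\sum_{l\ne j}y_l$, where $y_l$ is a real linear function of $Y_l$ with $Ey_l^2\le1/n$. For $|t|\le\sqrt n$,*

$$|E(ye^{\mathrm itW_j})|+|E(y^3e^{\mathrm itW_j})|\le Cn^{-1/2}(1+|t|)^{-5}.$$

PROOF. Delete observation $j$ throughout this proof. Thus we write $W$ for $W_j$ and omit the $j$th term from each $R_l$.

Let $\mathcal L\subset L^2$ be the finite-dimensional space of sums $x=\sum_lx_l$ with $x_l$ linear in $Y_l$. Let $E^{(l)}$ integrate out $Y_l$ alone, and define

$$\mathcal Kx=\sum_lr_l,\qquad r_l=E^{(l)}(x_lR_l).$$

Then $\mathcal Kx\in\mathcal L$ and $E\{(\mathcal Kx)\tilde x\}=E(x\tilde xW)$ for $\tilde x\in\mathcal L$. So $\mathcal K$ is a real symmetric operator. In the complexification of $\mathcal L$ we can therefore solve

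$$x-\mathrm it\mathcal Kx=y,\qquad \|x\|_2\le\|y\|_2\le1.$$

Put $b_l=\|x_l\|_2$ and $c_l=E(x_ly_l)$. By (3.4), (5.2) and Cauchy–Schwarz,

$$\sum_lb_l\le\sqrt n,\qquad \|x_l\|_4\le Cb_l,\qquad |c_l|+\|r_l\|_4\le Cb_ln^{-1/2}.$$

Also $\|y_l\|_4\le Cn^{-1/2}$ and $\|y\|_4\le C$.

Fix $l$, and write $y_-=y-y_l$ and $W_-=W-R_l$. Let $\approx$ denote equality up to $Cb_ln^{-1}(1+|t|)^{-5}$. We show that

$$\begin{aligned}E(x_ly^2e^{\mathrm itW})&\approx E\{(2c_ly_-+\mathrm itr_ly_-^2)e^{\mathrm itW_-}\}\\&\approx E\{(2c_ly+\mathrm itr_ly^2)e^{\mathrm itW}\}.\end{aligned} \tag{5.9}$$

For the first relation, split $y^2=y_-^2+2y_-y_l+y_l^2$. Expand $e^{\mathrm itR_l}$ through order one in the first part and through order zero in the second, with remainders in integral form. Treat the whole third part as a remainder. Since $Ex_l=0$, the main terms are those displayed.

The remainders are integrals over $\tau\in[0,1]$ of bounded multiples of $E\{Fe^{\mathrm it(W_-+\tau R_l)}\}$, with $\tau=1$ for the third part, where $F$ is one of

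$$t^2x_lR_l^2y_-^2,\qquad tx_ly_lR_ly_-,\qquad x_ly_l^2.$$

These are of low degree, and each has $E|F|\le C(1+t^2)b_l/n$. For the last two this follows from Hölder's inequality. For the first, integrate over $Y_l$ before applying Cauchy–Schwarz:

$$E|x_lR_l^2y_-^2|\le b_lE\{(E^{(l)}R_l^4)^{1/2}y_-^2\}\le b_l\|R_l\|_4^2\|y_-\|_4^2.$$

Now (5.7) proves the first relation in (5.9).

For the second relation, interpolate along $y_\tau=y_-+\tau y_l$ and $W_-+\tau R_l$. Differentiation in $\tau$ produces constant multiples of the weights

$$c_ly_l,\qquad tr_ly_\tau y_l,\qquad tc_ly_\tau R_l,\qquad t^2r_ly_\tau^2R_l.$$

Hölder's inequality bounds each in $L^1$ by $C(1+t^2)b_l/n$, and (5.7) applies again.

The same two steps with $y^2$ replaced by 1 have the weights $t^2x_lR_l^2$ and $t^2r_lR_l$. They give $E(x_le^{\mathrm itW})\approx\mathrm itE(r_le^{\mathrm itW})$.

Sum both relations over $l$ and use $x-\mathrm it\mathcal Kx=y$. We find that

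$$E(ye^{\mathrm itW})\qquad\text{and}\qquad E(y^3e^{\mathrm itW})-2E(xy)E(ye^{\mathrm itW})$$

are both bounded in modulus by $Cn^{-1/2}(1+|t|)^{-5}$. Since $|E(xy)|\le1$, the lemma follows. □

### 5.3. Upper bounds

PROOF OF THEOREM 1. Let $|t|\le\sqrt n$. Given $Y_j$, the variable $R_j$ is a linear form in the other observations. Each of its components has variance at most $s_j^2/n$, where

$$s_j^2=CY_j'(\Sigma_1+\Sigma_2)Y_j/n,\qquad \|s_j\|_4\le Cn^{-1/2}.$$

Lemma 3 yields

$$|E(R_j^ke^{\mathrm itW_j}\mid Y_j)|\le Cs_j^kn^{-1/2}(1+|t|)^{-5},\qquad k=1,3. \tag{5.10}$$

Expand $e^{\mathrm itR_j}$ through order three. Bound the cubic term by (5.10), and the integral remainder by (5.7) with $F=R_j^4$. This gives

$$Ee^{\mathrm itW}=E\{(1+\mathrm itR_j-t^2R_j^2/2)e^{\mathrm itW_j}\}+O\{n^{-2}|t|^3(1+|t|)^{-5}\}.$$

The first term on the right depends on the law of $Y_j$ only through its mean and covariance. Replace the observations by normal ones, one at a time. If $W^*$ is the statistic for normal data, then

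$$|Ee^{\mathrm itW}-Ee^{\mathrm itW^*}|\le Cn^{-1}|t|^3(1+|t|)^{-5}. \tag{5.11}$$

For normal data the sample means and sample covariances are independent. By (2.1) and (2.2), $W^*$ is distributed as $\xi$ plus an independent centered variable of variance at most $C/n$. Writing $\varphi_\xi$ for the characteristic function of $\xi$, we get

$$|Ee^{\mathrm itW^*}-\varphi_\xi(t)|\le Cn^{-1}t^2|\varphi_\xi(t)|. \tag{5.12}$$

Concavity of the logarithm and $\rho\ge256$ give

$$|\varphi_\xi(t)|=\prod_\nu\Big\{1+\frac{2t^2\lambda_\nu^2}{\operatorname{tr}(\Omega^2)}\Big\}^{-1/4}\le(1+t^2/128)^{-64}. \tag{5.13}$$

In particular, $G'$ and $G''$ are bounded by absolute constants. Esseen's smoothing inequality [Petrov (1975), Chapter V] therefore gives

$$\sup_x|P(W\le x)-G(x)|\le C\int_0^n|Ee^{\mathrm itW}-\varphi_\xi(t)|\frac{dt}t+\frac Cn.$$

The integral over $[0,\sqrt n]$ is $O(1/n)$ by (5.11)–(5.13). The integral over $[\sqrt n,n]$ is $O(1/n)$ by (5.13) and Lemma 1(b), applied conditionally on the second sample. □

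PROOF OF THEOREM 2. By (3.4), together with (3.5) for the original estimator, all the kernels in Section 2 have second moments at most $C$. On four distinct observations they are unbiased for the corresponding traces. The terms with $c=e$ in (2.3) have total weight $1/(n_i-2)$.

Hoeffding's decomposition writes a one- or two-sample $U$-statistic with such a kernel as its mean, plus its linear projection, plus a remainder of $L^2$ norm $O(1/n)$. The coefficients of the $\hat A_{ii'}$ in $\hat\sigma^2/\sigma^2$ are bounded. Using (2.2), we obtain

$$D:=\hat\sigma^2/\sigma^2-1=D_1+D_2,\qquad D_1=\sum_j\ell_j(Y_j),$$

where $E\ell_j=0$, $\|\ell_j\|_2\le C/n$ and $\|D_2\|_2\le C/n$. Both $D_2$ and $D^2$ are of low degree, and

$$ED^2\le C/n. \tag{5.14}$$

Fix $x$ and put $W^x=W-xD_1/2$. The event $|D|>1/2$ has probability $O(1/n)$. Outside it, $|\sqrt{1+D}-1-D/2|\le D^2$. There the events $\{Q_n\le x\}$ and $\{W^x\le x\}$ can differ only if

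$$|W^x-x|\le2|x|\max(|D_2|,D^2).$$

By (5.8), this has probability at most $C(1+|x|)/n$.

It remains to approximate the law of $W^x$. Let $|t|\le\sqrt n$. Expand $e^{\mathrm itR_j}$ through order one. The constant term contributes nothing because $E\ell_j=0$. Using (5.10) with $k=1$ and (5.7) with $F=\ell_jR_j^2$, we get

$$|E(\ell_je^{\mathrm itW})|\le Cn^{-2}|t|(1+|t|)^{-5}.$$

Next expand $e^{-\mathrm itxD_1/2}$ through order one, and apply (5.7) with $F=D_1^2$ to the remainder. This gives

$$|Ee^{\mathrm itW^x}-Ee^{\mathrm itW}|\le C(1+x^2)n^{-1}t^2(1+|t|)^{-5}.$$

Lemma 1(b) also applies to $W^x$, since $D_1$ is a sum of functions of single observations. The smoothing argument used for Theorem 1 now gives

$$\sup_y|P(W^x\le y)-G(y)|\le C(1+x^2)/n.$$

Take $y=x$. □

PROOF OF COROLLARIES 1 AND 2. Suppose that $\rho\ge256$. Taylor's formula gives, for all real $t$,

$$\log\varphi_\xi(t)=-t^2/2+(\sqrt2/3)\kappa(\mathrm it)^3+O(t^4/d).$$

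Use $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$, the bound (5.13) and $\kappa^2\le1/d$. We obtain

$$\big|\varphi_\xi(t)-e^{-t^2/2}\{1+(\sqrt2/3)\kappa(\mathrm it)^3\}\big|\le Cd^{-1}(t^4+t^6)(1+t^2/128)^{-64}.$$

Fourier inversion yields, uniformly in $x$,

$$G(x)=\Phi(x)-(\sqrt2/3)\kappa(x^2-1)\phi(x)+O(1/d).$$

Corollary 2 now follows from Theorem 2. Corollary 1 follows from Theorem 1, (2.2) and $1/d\le\kappa$. If $\rho<256$, then $\kappa\ge256^{-3/2}$ and Corollary 1 is trivial. □

### 5.4. Constructions

Index $2^h$ coordinates by $u\in\mathbb F_2^h$. Let $f$ be a uniformly random polynomial of degree at most $r$ over $\mathbb F_2$, and put $z_u=(-1)^{f(u)}$. Denote the law of $Z=(z_u)$ by $\mathcal R(r,h)$. It is invariant under $Z\mapsto-Z$.

We use two classical facts about Reed–Muller codes [MacWilliams and Sloane (1977), Chapters 5, 13 and 15].

- Any $2^{r+1}-1$ or fewer coordinates of $Z$ are independent fair signs, because every nonzero word of the dual code has weight at least $2^{r+1}$.
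- By McEliece's theorem, $\sum_u(-1)^{f(u)}$ is divisible by $b=2^{\lceil h/r\rceil}$ for every such $f$. Hence all inner products between these sign vectors are multiples of $b$.

For $r=1$ and $p=2^h$, two independent copies of $Z$ are orthogonal unless their polynomials have the same linear part, which has probability $1/p$. This gives the three-wise independent example mentioned after Theorem 4.

PROOF OF THEOREM 3. In (i) and (ii), write $N=n_1=n_2$. By (2.2), $EW^2\le2$.

(i) Let $p=2^h$ with $h$ even, and draw both samples from $\mathcal R(2,h)$. Then $b=\sqrt p$ and $\sigma^2=8p/N^2$. Let $B_i$ be the sum of the $i$th sample. The definition of $T_n$ shows that

$$\sqrt2(N-1)W-\frac{B_1'B_2}{N\sqrt p}=\frac1{\sqrt p}\Big(\sum_{i=1}^2\sum_{j<l}X_{ij}'X_{il}-B_1'B_2\Big),$$

and the right side is an integer. Put $t_0=2\sqrt2\pi(N-1)$ and $\chi(v)=E\cos(v'Z)$. Then

$$Ee^{\mathrm it_0W}=E\Big[\chi\Big(\frac{2\pi B_1}{N\sqrt p}\Big)^N\Big].$$

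Let $s=2\pi^2\|B_1\|^2/(N^2p)$, so that $Es=2\pi^2/N$. Since $\chi(v)\ge1-\|v\|^2/2$, the integrand is at least $(1-s)_+^N-1\{s>1\}$. Jensen's and Markov's inequalities give, for large $N$ and uniformly in $p$,

$$E\cos(t_0W)\ge(1-2\pi^2/N)^N-2\pi^2/N\ge c_0:=\tfrac12e^{-2\pi^2}.$$

Fix a smooth, compactly supported function $\eta$ with $0\le\eta\le1$ and $\eta(x)=1$ for $|x|\le2/\sqrt{c_0}$. Put $g(x)=\eta(x)\cos(t_0x)$. Chebyshev's inequality gives $Eg(W)\ge c_0/2$. Integration by parts gives $|\int g\,dF|\le CL/t_0$, which is at most $c_0/4$ for $n\ge n_0(L)$. A second integration by parts yields

$$\frac{c_0}4\le\Big|Eg(W)-\int g\,dF\Big|\le\sup_x|P(W\le x)-F(x)|\int|g'|.$$

Since $\int|g'|\le Cn$, part (i) follows.

(ii) Let $p=2^{h+1}$, and let each factor vector consist of two independent draws from $\mathcal R(r,h)$. Take $\Gamma_1=\operatorname{diag}(I_{p/2},0)$ and $\Gamma_2=\operatorname{diag}(0,I_{p/2})$. Then $\Omega=I_p/N$, and inner products between the two samples vanish. Hence $W$ takes values in $\delta\mathbb Z$, where

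$$\delta=\frac{\sqrt2\,b}{(N-1)\sqrt p},\qquad (p/2)^{1/r}\le b\le\sqrt p.$$

In particular $\delta\le1$. The interval $[-2,2]$ has probability at least $1/2$ and contains at most $5/\delta$ lattice points. So some atom has mass at least $\delta/10$.

Now let $r=2$, so that $\delta\ge c/n$, and let $A\ge2$. The event $0<Q_n\le\delta/A$ forces $\hat\sigma\ge A\sigma$. By (5.14), its probability is at most $C/(nA^4)$. On the other hand, the standardized $\chi^2_p$ densities are bounded below on $[0,1]$ uniformly in $p\ge256$. Thus $G(\delta/A)-G(0)\ge c/(nA)$. If $A$ is a large absolute constant, the approximation error is at least $c'/n$ at one of the points $0$ and $\delta/A$.

(iii) We may assume that $k\ge4$ is even. Let $p\ge k$ be a power of 2, and let $f$ be a uniformly random polynomial of degree at most $k-1$ over the field $\mathbb F_p$. For $u\in\mathbb F_p$ put $z_u=(-1)^{\operatorname{Tr}f(u)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. By interpolation, these signs are $k$-wise independent.

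The difference of two independent such polynomials has the odd degree $k-1$ with probability $1-1/p$. For a polynomial $g$ of that degree, Weil's bound [Lidl and Niederreiter (1997), Theorem 5.38] states that

$$\Big|\sum_u(-1)^{\operatorname{Tr}g(u)}\Big|\le(k-2)\sqrt p.$$

Hence $|T_n|\le4(k-2)\sqrt p$ with probability at least $1-n^2/p$. Since $\operatorname{Var}(T_n)/p$ is a positive constant, the standardized statistic lies in a fixed bounded interval with probability tending to one. It cannot converge to $N(0,1)$. □

PROOF OF THEOREM 4. Fix the alternative means $\mu_1,\mu_2$ and $0<\epsilon<1$. For each sample $i$ and coordinate $l$, consider the mixture

$$P_{il}=(1-\epsilon)N(\mu_{il},1)+\epsilon\pi_{il}.$$

We require its first three moments to be $0$, $v$ and $0$. This prescribes the first three moments of $\pi_{il}$, and only the second depends on $v$. For one sufficiently large $v$, all the prescribed variances are positive. Two-point laws realize every combination of mean, positive variance and third moment, so suitable $\pi_{il}$ exist.

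Let $m$ be a large power of 2, and let $V_i\in R^m$ have independent coordinates. Its first $p$ coordinates are draws from $P_{i1},\dots,P_{ip}$ divided by $\sqrt v$. The others are symmetric with unit variance, and their common fourth cumulant is chosen so that all $m$ fourth cumulants sum to zero. This is possible for large $m$, because such laws can have any fourth cumulant in $[-2,\infty)$.

Let $O$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$, and put $Z_i=OV_i$. This vector has mean zero and identity covariance, and all its third-order moments vanish. Thus (3.2) holds with $k=3$. Each coordinate has fourth cumulant zero, so $\Delta=0$.

Let $\Gamma_1=\Gamma_2$ be $\sqrt v$ times the first $p$ rows of $O'$. Then $\Gamma_i\Gamma_i'=vI_p$, and $\Gamma_iZ_i$ has independent coordinates with laws $P_{il}$. This defines a member of $\mathcal M_3$ under which the law of the data is within total variation distance $np\epsilon$ of the normal alternative. The power is therefore at most $\alpha+np\epsilon$. Let $\epsilon\to0$. □
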